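# Structure-preserving balancing of strictly dissipative RLC systems: decay of the singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the singular values can decay when a one-port RLC system with positive definite dissipation is balanced without mixing capacitor and inductor states. The best generalized Gramians, or symmetric extended Gramians, may be used. If $\delta$ is the normalized minimal dissipation, we prove that the worst-case decay is polynomial, with an exponent of exact order $\sqrt\delta$ as $\delta\to0$, although the Hankel singular values decay exponentially. For networks of bounded degree with locally separated loss rates, the decay is exponential in the graph distance from the port, and no faster. On the balls of a bounded-degree graph, the error bound tends to zero uniformly in the network size, for every $\delta$, if and only if the graph grows subexponentially. Our lower bounds concern the a priori error bound, not the true error.

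**Keywords:** port-Hamiltonian systems, RLC networks, balanced truncation, extended Gramians, error bound.

## 1 Introduction

Balanced truncation [13] bounds the reduction error by twice the sum of the discarded Hankel singular values [9]. It is effective because these values often decay rapidly [1, 15]. The bound remains valid for generalized Gramians, which solve Lyapunov inequalities [11]. Block diagonal Gramians can then be used to preserve a partition of the state [2, 5, 18], and extended Gramians add slack variables to this scheme [17].

Borja, Scherpen and Fujimoto [4] develop extended balancing for continuous-time port-Hamiltonian (PH) systems. They reduce an RLC ladder to a smaller RLC circuit by a block diagonal transformation. The Gramians proportional to the Hamiltonian matrix and its inverse give equal singular values. The authors therefore separate these values by tuning the extended Gramians by hand, and they suggest optimization as an alternative. We ask what the best possible optimization can achieve, and whether the answer for a ladder is typical.

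Earlier work on block diagonal Gramians provides existence conditions and constructions [19, 20], and error bounds in terms of the resulting singular values [2, 18]. To our knowledge, the decay of the optimal values has not been determined. Denote by $\sigma_j^*$ the infimum of the $j$-th singular value over all block diagonal Gramians. For one-port systems normalized so that the system matrix has norm at most one and the dissipation is at least $\delta>0$, our contributions are the following.

- We show that the symmetric extended Gramians of [4] yield no singular values beyond those of generalized Gramians. For RLC systems, a single Gramian suffices.
- We prove that $\sigma_j^*\le 20\,\delta^{-1}j^{-\sqrt\delta/50}$ for every RLC system. For small $\delta$, tree networks show that the order $\sqrt\delta$ of the exponent cannot be improved. This is our main result.
- We bound $\sigma_j^*$ from both sides, up to a power depending on $\delta$, by solving one linear matrix equation.
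- For networks of bounded degree, we relate $\sigma_j^*$ to the growth of the graph. The bounds match, up to constants in the exponent, under a separation condition that holds with high probability for independent random loss rates with bounded densities.

Section 2 states the problem, and Section 3 reduces it to one Gramian. Section 4 treats the worst case, and Section 5 treats a given system. Section 6 shows that the obstruction disappears if the reduced order is prescribed in advance. Examples and concluding remarks follow in Sections 7 and 8.

**Notation:** $|x|$ is the Euclidean norm, $\|Y\|$ the operator norm, and $Y^*$ the adjoint. Eigenvalues $\lambda_j$ of Hermitian matrices and singular values $s_j$ are in decreasing order. The vectors $e_v$ form the standard basis.

## 2 Preliminaries

An *RLC system* is a PH system
$$\Sigma:\quad \dot x=(J-R)Hx+Bu,\qquad y=B^\top Hx,\qquad J=\begin{bmatrix}0&J_1\\-J_1^\top&0\end{bmatrix},$$
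whose state $x\in\mathbb R^n$ consists of a capacitor block and an inductor block. The matrices $H,R>0$ are block diagonal, and $B\in\mathbb R^n\setminus\{0\}$ is supported in one block. Throughout, "block diagonal" refers to these two blocks.

We change the state to $H^{1/2}x$ and rescale time and the port variables. This multiplies all singular values by a common constant, and it justifies the following standing assumption, where $A:=J-R$.

**Assumption 1.** $H=I$, $|B|=1$, $\|A\|\le1$ and $R\ge\delta I$, with $0<\delta<1$.

The matrix $E:=\operatorname{diag}\{I,-I\}$ satisfies $EAE=A^\top$ and $EB=\pm B$. We also use
$$A_d:=(I+A)(I-A)^{-1},\qquad B_d:=\sqrt2\,(I-A)^{-1}B,\qquad \nu:=\frac{1-\delta}{1+\delta}.$$
From $|(I\pm A)x|^2=|x|^2+|Ax|^2\mp2x^\top Rx$ we get $\|A_d\|^2\le\nu$ and $|B_d|^2\le2$. For symmetric $X$,
$$X-A_dXA_d^\top-B_dB_d^\top=-2(I-A)^{-1}(AX+XA^\top+BB^\top)(I-A)^{-\top}.\tag{1}$$

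### 2.1 RLC networks

An RLC system is a *network* if $R=\operatorname{diag}\{\rho_v\}$, $B=e_o$ for some index $o$, and its graph is connected. The vertices of the graph are the storage elements, and $v\sim w$ if $J_{vw}\ne0$. The graph is bipartite. The model case is a circuit whose nodes are grounded through a capacitor and a resistor in parallel, and whose branches are an inductor and a resistor in series.

Let $d(v)$ be the distance from $o$ to $v$. Let $N_r$ be the number of vertices with $d(v)\le r$, and set $r_j:=\min\{r:N_r\ge j\}$.

### 2.2 Balancing with RLC structure preservation

Generalized Gramians are solutions $P,Q>0$ of
$$AP+PA^\top+BB^\top\le0,\qquad A^\top Q+QA+BB^\top\le0.\tag{2}$$
Their singular values are $\sigma_j(P,Q):=s_j(Q^{1/2}P^{1/2})$, and the error bound at order $k$ is $2\sum_{j>k}\sigma_j$. If repeated values are counted once, this bound is still at least $2\sigma_{k+1}$.

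In [4], the RLC structure is preserved by balancing with a block diagonal $W$. Since $W^{-1}PW^{-\top}=W^\top QW$ is diagonal, $P$ and $Q$ are then block diagonal. We call a block diagonal solution of (2) an *admissible pair*.

**Problem formulation.** Estimate the following infima over all admissible pairs:
$$\sigma_j^*:=\inf\sigma_j(P,Q),\qquad \mathcal E_k^*:=\inf\,2\sum_{j>k}\sigma_j(P,Q).$$

## 3 Admissible Gramians

Extended balancing [4] diagonalizes $S$ and $T^{-1}$, where $S,T>0$ are symmetric and satisfy
$$\begin{bmatrix}-Q_eA-A^\top Q_e-BB^\top&Q_e-(\alpha I+A)^\top S\\ \star&2S\end{bmatrix}\ge0,\tag{3}$$
$$\begin{bmatrix}-P_eA-A^\top P_e&-P_e+(\beta I+A)^\top T&-2P_eB\\ \star&2T&2TB\\ \star&\star&4\end{bmatrix}\ge0.\tag{4}$$
The error bound in [4] requires $\alpha=\beta>0$. Only $S$ and $T$ need to be block diagonal, while the symmetric matrices $Q_e,P_e$ are free. This freedom brings no gain.

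**Proposition 1.** *If (3) and (4) hold with symmetric $S,T>0$ and $\alpha=\beta>0$, then $P=(\beta T)^{-1}$ and $Q=\alpha S$ solve (2), and $PQ=T^{-1}S$.*

*Proof.* Multiply (3) by $[I\ \ A^\top]$ from the left and by its transpose from the right. The result is $-\alpha(SA+A^\top S)-BB^\top\ge0$.

The quadratic form of (4) at $(z,v,u)$ equals
$$-2z^\top P_ew+2(w+\beta z)^\top Tv+4u^2,\qquad w:=Az+2Bu+v.$$
Take $u=\frac\beta2B^\top Tz$, and choose $v$ so that $w=0$. Then $2\beta z^\top TAz+\beta^2(B^\top Tz)^2\le0$ for all $z$, which is (2) for $P=(\beta T)^{-1}$. ∎

Thus every lower bound below also applies to the method of [4]. We make no claim about the discrete-time method of [17].

Let $\mathcal M$ be the set of block diagonal $M>0$ with $AM+MA^\top+BB^\top\le0$. Conjugation by $E$ shows that $(P,Q)$ is admissible if and only if $P,Q\in\mathcal M$.

**Proposition 2.** *For every admissible pair, $M:=2(P^{-1}+Q^{-1})^{-1}$ belongs to $\mathcal M$, and $\lambda_j(M)\le\sigma_j(P,Q)$ for all $j$.*

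*Proof.* In terms of $Y=M^{-1}$, the defining inequality reads $YA+A^\top Y+YBB^\top Y\le0$. It is convex in $Y$, so $M\in\mathcal M$. The inequality $2s_j(Y_1^*Y_2)\le s_j(Y_1Y_1^*+Y_2Y_2^*)$ of [3] gives $s_j(P^{-1/2}Q^{-1/2})\le\lambda_j(M^{-1})$ for all $j$. Taking inverses proves the claim. ∎

Consequently,
$$\sigma_j^*=\inf_{M\in\mathcal M}\lambda_j(M),\qquad \mathcal E_k^*=\inf_{M\in\mathcal M}2\sum_{j>k}\lambda_j(M).$$
A pair $(M,M)$ is balanced by a block diagonal orthogonal matrix, which preserves $H=I$. Hence the requirement in [4] that $H$ be diagonalized as well costs nothing for RLC systems.

### 3.1 Auxiliary estimates

Given $Z>0$, write $\hat Y:=Z^{-1/4}YZ^{1/4}$. The matrix $\hat Y^\top\hat Y$ is similar to $Y^\top Z^{-1/2}YZ^{1/2}$, which gives Heinz's inequality
$$\|\hat Y\|^2\le\|Y\|\,\|Z^{-1/2}YZ^{1/2}\|.\tag{5}$$
A bounded idempotent $Y$ on a Hilbert space has the form $\begin{bmatrix}I&Y_{12}\\0&0\end{bmatrix}$ with respect to its range. Therefore
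$$\|Y\|^2\le1+\|Y-Y^*\|^2.\tag{6}$$

**Lemma 1.** *Let $K:=10(10I-A)^{-1}$, and let $Z>0$ be block diagonal with*
$$K\big(Z+\tfrac1{10}BB^\top\big)K^\top\le2Z.\tag{7}$$
*Then $\|\hat A\|,\|\hat J\|,\|\hat R\|\le10$ and $|Z^{-1/4}B|\le5$. Every $Z\in\mathcal M$ satisfies (7).*

*Proof.* We have $\|K\|\le1$, $\|K-I\|\le1/10$ and $\|Z^{-1/2}KZ^{1/2}\|\le\sqrt2$. By (5), $\|\hat K-I\|\le1/2$, so $\|\hat K^{-1}\|\le2$. Thus $\hat A=10(\hat K-I)\hat K^{-1}$ has norm at most $10$. The same holds for $\widehat{A^\top}=E\hat AE$, and hence for $\hat J$ and $\hat R$.

Next, $|Z^{-1/4}KB|^2\le|KB|\,|Z^{-1/2}KB|\le\sqrt{20}$. Multiplying by $\hat K^{-1}$ gives $|Z^{-1/4}B|\le2\cdot20^{1/4}<5$.

Finally, $Z\in\mathcal M$ implies $(10I-A)Z(10I-A)^\top\ge100Z+10BB^\top$, which yields (7). ∎

**Lemma 2.** *Let $M>0$, and suppose that $N$ orthonormal vectors satisfy $|M^{-1/4}x_i|^4\le\vartheta$. Then $\lambda_N(M)\ge1/(N^2\vartheta)$. For $k\le N/2$,*
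$$\lambda_{k+1}(M)\ge\frac1{4\vartheta},\qquad 2\sum_{j>k}\lambda_j(M)\ge\frac N{4\vartheta}.$$

*Proof.* Ky Fan's principle gives $\sum_{j\le N}\lambda_j(M)^{-1/2}\le N\sqrt\vartheta$, which proves the first claim. The mean of $\lambda_j^{-1/2}$ over $k<j\le N$ is at most $2\sqrt\vartheta$. By convexity of $s\mapsto s^{-2}$, the mean of $\lambda_j$ over this range is at least $1/(4\vartheta)$. ∎

## 4 Worst-case decay

### 4.1 Upper bound

We dilate the system to a lossless one and construct a suitable weight on the unit circle. The construction is a matrix version of Rubio de Francia's iteration [16], combined with an argument of Helson–Szegő type [10]. The square root arises because (6) is quadratic in $Y-Y^*$.

**Theorem 1** *(universal decay). Under Assumption 1, there is one $M\in\mathcal M$ such that*
$$\sigma_j^*\le\lambda_j(M)\le\frac{20}{\delta}\,j^{-\sqrt\delta/50}\qquad\text{for all }j.$$

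*Proof. Dilation.* Set $A_0:=\sqrt{1+\delta}\,A_d$, so that $\|A_0\|^2\le1-\delta$. Complete it to an orthogonal $2n\times2n$ matrix $\begin{bmatrix}A_0&B_0\\C_0&D_0\end{bmatrix}$, and define
$$F(z):=C_0(I-zA_0)^{-1},\qquad\Theta(z):=D_0+zF(z)B_0.$$
Integrals are over $|z|=1$ with normalized arc length, and there $\|F(z)\|\le2/\delta$. Let $P_+$ be the orthogonal projection of the $\mathbb C^n$-valued space $\mathcal L_2$ onto the Hardy space $\mathcal H_2$.

The discrete-time system $(A_0,B_0,C_0,D_0)$ is stable and lossless. Hence $\Theta$ is unitary on the circle, and $(x,u)\mapsto Fx+\Theta u$ maps $\mathbb C^n\oplus\mathcal H_2$ unitarily onto $\mathcal H_2$. This is the functional model of [21, Ch. VI]. The orthogonal projection $\Pi h:=F\int F^*h$ therefore satisfies
$$\Pi=P_+-\Theta P_+\Theta^*,\qquad\Pi(\bar zFx)=FA_0x,\qquad\Pi(zFx)=FA_0^\top x.\tag{8}$$

*Construction of the weight.* For a Hermitian matrix function $\Omega$, let $\tilde\Omega$ be its entrywise conjugate function. It is Hermitian, and $\Omega+i\tilde\Omega$ has no negative Fourier coefficients. Moreover, $\|\tilde\Omega\|_2\le\|\Omega\|_2$, where $\|\Omega\|_2^2:=\int\operatorname{tr}\Omega^2$. Write $\operatorname{abs}Y:=(Y^2)^{1/2}$.

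Put $b:=B_d/|B_d|$ and $f:=Fb$, so that $\int|f|^2=1$. Define
$$\Omega_0:=ff^*+n^{-1/2}I,\qquad \Omega_{k+1}:=\operatorname{abs}\tilde\Omega_k+\Theta\operatorname{abs}\big((\Theta^*\Omega_k\Theta)^{\sim}\big)\Theta^*,\qquad \Omega:=\sum_{k\ge0}4^{-k}\Omega_k.$$
Since $\|\Omega_0\|_2\le3/\delta$ and $\|\Omega_{k+1}\|_2\le2\|\Omega_k\|_2$, the series converges and $\|\Omega\|_2\le6/\delta$. By construction,
$$\pm\tilde\Omega\le4\Omega,\qquad\pm(\Theta^*\Omega\Theta)^\sim\le4\,\Theta^*\Omega\Theta.\tag{9}$$

Write $\|h\|_\Omega^2:=\int h^*\Omega h$. Let $h$ be rational without poles on the circle, and let $h_+:=P_+h$. The function $(h-h_+)^*(\Omega+i\tilde\Omega)h_+$ has only positive Fourier coefficients, so its integral vanishes. By (9),
$$\|h_+\|_\Omega^2=\operatorname{Re}\int h^*(\Omega+i\tilde\Omega)h_+\le\sqrt{17}\,\|h\|_\Omega\|h_+\|_\Omega .$$
The same argument applies to the weight $\Theta^*\Omega\Theta$. Hence (8) gives $\|\Pi h\|_\Omega\le2\sqrt{17}\,\|h\|_\Omega$. By density, this holds whenever $\|h\|_\Omega<\infty$.

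*Interpolation.* Consider the finite-rank idempotents $Y(\zeta):=\Omega^\zeta\Pi\Omega^{-\zeta}$ on $\mathcal L_2$. Since $F$ and $\Omega^{-1}$ are bounded and $\|\Omega\|_2<\infty$, the map $Y$ is analytic and bounded on $|\operatorname{Re}\zeta|\le1/2$. It satisfies $Y(\zeta)^*=Y(-\bar\zeta)$.

The norm of $Y$ is at most $2\sqrt{17}$ on both boundary lines, and hence on the strip. For $0<t<1/2$, the Schwarz lemma gives $\|Y(t)-Y(-t)\|\le8\sqrt{17}\,t$. Take $t:=\sqrt\delta/50$. Then (6) yields
$$\|Y(t)\|^2\le1+1088\,t^2\le1+\delta/2 .$$

*Construction of the Gramian.* Set $M_1:=\int F^*\Omega^{2t}F>0$. By (8), $\Omega^tFA_0x=Y(t)(\bar z\,\Omega^tFx)$. The same identity holds for $A_0^\top$, with $z$ in place of $\bar z$. Since $(1+\delta/2)/(1+\delta)\le1-\delta/4$, we obtain
$$A_d^\top M_1A_d\le(1-\delta/4)M_1,\qquad A_dM_1A_d^\top\le(1-\delta/4)M_1.\tag{10}$$

From $\Omega\ge ff^*$ we get $f^*\Omega^{-1}f\le1$. Hölder's inequality then gives $\int f^*\Omega^{-2t}f\le\int|f|^{2-4t}\le1$. Therefore $|b^\top x|^2=|\int f^*Fx|^2\le x^*M_1x$, that is, $M_1\ge bb^\top$.

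Jensen's inequality, applied to each unit eigenvector of $M_1$, gives
$$\operatorname{tr}M_1^{1/t}\le\int\operatorname{tr}(F^*\Omega^2F)\le144/\delta^4 .$$
The Schatten norm of $M_1$ of order $1/t$ is thus at most $(144/\delta^4)^t<1.2$.

Let $M_2$ be the entrywise real part of $\frac12(M_1+EM_1E)$. It is block diagonal and positive definite, and it obeys the same Schatten bound. It satisfies (10), because $EA_dE=A_d^\top$. Moreover, $M_2\ge\frac12bb^\top\ge\frac14B_dB_d^\top$, so
$$M_2-A_dM_2A_d^\top\ge\tfrac\delta{16}B_dB_d^\top .$$
By (1), $M:=16M_2/\delta$ belongs to $\mathcal M$. The Schatten bound gives $\lambda_j(M)\le20\,\delta^{-1}j^{-t}$. ∎

### 4.2 Lower bound

When the loss rates differ strongly, every admissible Gramian is forced to vary slowly along the network. The next lemma makes this precise, although the Gramian may have full blocks.

**Lemma 3.** *Fix $q$ and a real polynomial $p$ in $q+1$ noncommuting variables. There are $c,\tau_0>0$, depending only on $q$ and $p$, with the following property. Suppose that*
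$$R=\tfrac12\sum_{a=1}^q\tau^{a-1}\Pi_a,\qquad\Pi_1J\Pi_1=0,\qquad 0<\tau\le\tau_0,$$
*where the $\Pi_a$ are orthogonal projections with sum $I$. Let $U=p(J,\Pi_1,\dots,\Pi_q)$, and suppose that $U^\top U$ is a projection. Then $\|M^{-1/4}UM^{1/4}\|\le1+c\sqrt\tau$ for every $M\in\mathcal M$.*

*Proof.* Take hats with respect to $Z=M$. For $s\ge0$, both $e^{sA}$ and $M^{-1/2}e^{sA}M^{1/2}$ are contractions. By (5), so is $e^{s\hat A}$. Thus $\hat A+\hat A^\top\le0$. Combining this with its conjugate by $E$ gives
$$-G_R\le G_J\le G_R,\qquad G_R:=\hat R+\hat R^\top,\quad G_J:=\hat J+\hat J^\top .$$
By polarization, both $|x^\top G_Ry|$ and $|x^\top G_Jy|$ are at most $(x^\top G_Rx)^{1/2}(y^\top G_Ry)^{1/2}$.

Write $\ell_a:=\tau^{a-1}/2$, and let $x\in\operatorname{ran}\hat\Pi_a$, $y\in\operatorname{ran}\hat\Pi_{a'}$. Then $x^\top G_Ry=(\ell_a+\ell_{a'})x^\top y$, and the preceding bound equals $2\sqrt{\ell_a\ell_{a'}}\,|x||y|$. It follows that
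$$|x^\top y|\le2\sqrt\tau\,|x||y|\ \text{ if }a\ne a',\qquad|x^\top G_Jy|\le\sqrt\tau\,|x||y|\ \text{ if }(a,a')\ne(1,1).\tag{11}$$

The first inequality gives $|z|^2\ge(1-2q\sqrt\tau)\sum_a|\hat\Pi_az|^2$ for all $z$. Hence $\|\hat\Pi_a\|\le2$ for small $\tau$, and
$$\hat\Pi_a^\top-\hat\Pi_a=\sum_{a'\ne a}\big(\hat\Pi_a^\top\hat\Pi_{a'}-\hat\Pi_{a'}^\top\hat\Pi_a\big)=O(\sqrt\tau).$$

Now expand $G_J=\sum_{a,a'}\hat\Pi_a^\top G_J\hat\Pi_{a'}$. By (11), all terms with $(a,a')\ne(1,1)$ are $O(\sqrt\tau)$. Since $\hat\Pi_1\hat J\hat\Pi_1=0$, the remaining term is $(\hat\Pi_1^\top-\hat\Pi_1)\hat J\hat\Pi_1$ plus its transpose. It is $O(\sqrt\tau)$ by Lemma 1.

We have shown that each $Y\in\{J,\Pi_1,\dots,\Pi_q\}$ satisfies $\|\hat Y\|=O(1)$ and $\|(\hat Y)^\top-\widehat{Y^\top}\|=O(\sqrt\tau)$. Replacing one factor at a time extends both estimates to $U$ and $U^\top U$. By (6), the idempotent $\widehat{U^\top U}$ has norm at most $1+O(\tau)$. It differs from $(\hat U)^\top\hat U$ by $O(\sqrt\tau)$, which proves the claim. ∎

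**Theorem 2** *(sharpness of the exponent). There are absolute constants $c_0,\delta_0>0$ with the following property. For every $\delta\le\delta_0$, there are networks satisfying Assumption 1, of degree at most $7$, with an arbitrarily large number $m\ge n/6$ of capacitors, such that*
$$\sigma_j^*\ge\frac{(2j)^{-c_0\sqrt\delta}}{2500}\quad(j\le m/2),\qquad\mathcal E_k^*\ge\frac{m^{1-c_0\sqrt\delta}}{2500}\quad(k\le m/2).$$

*Proof.* Take a complete binary tree with $m$ nodes. Place a capacitor at each node, an inductor on each branch, and the port at the root capacitor.

Choose labels $\chi(v)\in\{1,2,3,4\}$ so that nodes at tree distance one or two have different labels. This can be done from the root downwards. Connect node $v$ to ground by $\chi(v)$ further inductors.

Let $J=J_0/14$, where $J_0$ is the skew-symmetric incidence matrix of capacitors and inductors, with entries $0,\pm1$. Then $\|J_0\|\le7$. Give loss rate $1/2$ to the grounded inductors and $\delta$ to all other elements. Assumption 1 holds, and so do the hypotheses on $R$ and $J$ in Lemma 3, with $q=2$ and $\tau=2\delta$.

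We have $J_0\Pi_1J_0^\top=\sum_v\chi(v)e_ve_v^\top$, where the sum is over the capacitors. The projection $\Phi_a$ onto the capacitors of label $a$ is a fixed polynomial in this matrix. For $a\ne a'$, the matrix $U:=\Phi_{a'}J_0^2\Phi_a$ has an entry $\pm1$ exactly at the pairs of neighboring nodes with these labels. Each row and column has at most one such entry, so $U^\top U$ is a projection.

If $w$ is a child of $v$, one of these twelve matrices maps $e_v$ to $\pm e_w$. Lemmas 1 and 3 give, for every $M\in\mathcal M$,
$$|M^{-1/4}e_v|\le5\big(1+c\sqrt{2\delta}\big)^{\operatorname{depth}(v)}.$$
The first $N$ nodes in breadth-first order have depth at most $\log_2N$. Hence Lemma 2 applies with $\vartheta=625N^{c_0\sqrt\delta}$. Take $N=2j$ and $N=m$, respectively. ∎

**Remark 1.** Let $\gamma(\delta)$ be the supremum of the exponents $\gamma$ for which $j^\gamma\sigma_j^*$ is bounded uniformly over all $j$ and all systems satisfying Assumption 1. Theorems 1 and 2 show that
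$$\sqrt\delta/50\le\gamma(\delta)\le c_0\sqrt\delta\qquad\text{for }\delta\le\delta_0 .$$

## 5 Decay for a given system

### 5.1 Computation of two-sided bounds

Consider the linear equation
$$AX+XA^\top+5(EXE-X)+BB^\top=0.\tag{12}$$
It describes the stationary covariance of the circuit driven by white noise when all inductor currents are reversed at Poisson times of rate $5$. The comparison argument below is standard for equations of this type [7].

**Theorem 3.** *Under Assumption 1, equation (12) has a unique symmetric solution $X$, and $X\ge0$. Let $Z:=\frac12(X+EXE)$. Then $M\ge Z$ for every $M\in\mathcal M$, and $\frac2\delta(Z+\varepsilon I)^{\delta/50}\in\mathcal M$ for every $\varepsilon>0$. In particular,*
$$\lambda_j(Z)\le\sigma_j^*\le\frac2\delta\,\lambda_j(Z)^{\delta/50}.$$

*Proof.* Let $\mathcal L(X):=AX+XA^\top+5(EXE-X)$. By the Lie product formula, $e^{s\mathcal L}$ preserves positive semidefiniteness. Since $\mathcal L(I)\le-2\delta I$, we have $e^{s\mathcal L}I\le e^{-2\delta s}I$. Thus $-\mathcal L^{-1}=\int_0^\infty e^{s\mathcal L}ds$ exists and preserves positive semidefiniteness.

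For $M\in\mathcal M$, we have $\mathcal L(M)\le-BB^\top=\mathcal L(X)$. Hence $M\ge X$, and conjugation by $E$ gives $M\ge Z$.

Equation (12) implies $(10I-A)X(10I-A)^\top\ge100Z+10BB^\top$. Since $X\le2Z$ and $\|K\|\le1$, the matrix $Z_\varepsilon:=Z+\varepsilon I$ satisfies (7).

For a unit vector $x$, the function $\operatorname{Re}\,x^*Z_\varepsilon^{-\zeta}AZ_\varepsilon^{\zeta}x$ is bounded and harmonic on $0\le\operatorname{Re}\zeta\le1/4$. It is at most $-\delta$ on the left boundary. By Lemma 1, it is at most $10$ on the right boundary. At $t:=\delta/100$, it is therefore at most $-\delta+44t\le-\delta/2$.

Jensen's inequality and Lemma 1 give $|Z_\varepsilon^{-t}B|^2\le5^{8t}\le2$. For $M:=\frac2\delta Z_\varepsilon^{2t}$, we conclude that
$$Z_\varepsilon^{-t}(AM+MA^\top+BB^\top)Z_\varepsilon^{-t}\le-2I+2I=0.\qquad∎$$

### 5.2 Networks and the growth of their graphs

For adjacent elements of a network, define
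$$g(v,w):=|J_{wv}|\prod_{w'\sim v,\ w'\ne w}|\rho_w-\rho_{w'}|.$$
This measures how well the loss rates distinguish $w$ from the other neighbors of $v$.

**Assumption 2.** The degrees are at most $\Delta$, and there is $\eta\in(0,1]$ such that every vertex is reached from $o$ by a shortest path $v_0,\dots,v_r$ with $\prod_{i=1}^rg(v_{i-1},v_i)\ge\eta^r$.

**Theorem 4** *(growth law). Every network satisfying Assumption 1 obeys*
$$\sigma_j^*\le\delta^{-1}e^{-\delta r_j/2},$$
*and one diagonal Gramian achieves these bounds for all $j$. If Assumption 2 also holds, then*
$$\sigma_j^*\ge5^{-4}e^{-\kappa r_j},\qquad\kappa:=4\log(11^\Delta/\eta)+2\log(\Delta+1).$$

*Proof. Upper bound.* We use exponential weights as in [6]. Let $D:=\operatorname{diag}\{e^{-\delta d(v)/4}\}$. Since the graph is bipartite, $d(v)-d(w)=\pm1$ on every edge. Hence $D^{-1}JD-DJD^{-1}$ has entries
$$2\sinh(\delta/4)\,(d(v)-d(w))J_{vw}.$$
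Up to the factor $-2i\sinh(\delta/4)$, this matrix is the conjugate of $J$ by the unitary matrix $\operatorname{diag}\{i^{d(v)}\}$. Its norm is therefore at most $\delta$. For $M:=D^2/\delta$, we get
$$D^{-1}(AM+MA^\top+BB^\top)D^{-1}\le-I+e_oe_o^\top\le0 .$$

*Lower bound.* For $w\sim v$,
$$\prod_{w'\sim v,\ w'\ne w}(R-\rho_{w'}I)\,Je_v=\pm g(v,w)\,e_w .$$
Let $M\in\mathcal M$. Lemma 1 gives $g(v,w)|M^{-1/4}e_w|\le11^\Delta|M^{-1/4}e_v|$. Along the paths of Assumption 2, this yields $|M^{-1/4}e_v|\le5(11^\Delta/\eta)^{d(v)}$. Apply the first claim of Lemma 2 to the $j$ vertices nearest to $o$, and use $j\le(\Delta+1)^{r_j}$. ∎

Arbitrarily small random tolerances are enough for Assumption 2, with $\eta$ independent of the size of the network.

**Proposition 3.** *Fix a graph of degree at most $\Delta$, with $|J_{vw}|\ge c>0$ on its edges. Let the rates $\rho_v\in[\delta,1]$ be independent, with densities bounded by $p$. For $0<\varepsilon<1$, Assumption 2 holds with probability at least $1-\varepsilon$, for $\eta=c\,(\varepsilon/(8p\Delta))^{6\Delta}$.*

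*Proof.* Fix one shortest path to each vertex. For a path of length $r$, let $\Xi$ be the product of its factors $|\rho_{v_i}-\rho_{w'}|$. Sort these factors into $3\Delta$ classes, according to $i$ modulo $3$ and the position of $w'$ among the neighbors of $v_{i-1}$.

Within a class, the factors involve disjoint pairs of vertices and are independent. Each satisfies $\mathbb E|\rho_w-\rho_{w'}|^{-1/2}\le4p$. Hölder's inequality gives $\mathbb E\,\Xi^{-1/(6\Delta)}\le(4p)^r$.

By Markov's inequality, $\Xi<(\eta/c)^r$ has probability at most $(\varepsilon/(2\Delta))^r$. Sum over the at most $\Delta^r$ vertices at each distance $r\ge1$. ∎

We next characterize the graphs on which the error bound is uniform in the size of the network. Subexponential growth is used as a sufficient condition for analogous uniform estimates in distributed control [22]. Here it is also necessary.

**Theorem 5.** *Let $\Gamma$ be an infinite connected bipartite graph of bounded degree with root $o$. Let $\Gamma_r$ be its ball of radius $r$, and set $\omega:=\limsup_r r^{-1}\log N_r$.*

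*(i) If $\omega=0$, then for every $\delta$ we have $\mathcal E_k^*\to0$ as $k\to\infty$, uniformly over $r$ and over all networks on $\Gamma_r$ satisfying Assumption 1.*

*(ii) If $\omega>0$, there are $\delta>0$ and a choice of finitely many element values on $\Gamma$ such that the networks on $\Gamma_r$ satisfy Assumption 1 and $\sup_r\mathcal E^*_{\lfloor N_r/2\rfloor}=\infty$.*

*Proof.* (i) By Theorem 4, $\mathcal E_k^*\le\frac2\delta\sum_{j>k}e^{-\delta r_j/2}$, with $r_j$ computed in $\Gamma$. The full series is bounded by $\sum_rN_re^{-\delta r/2}$, which converges.

(ii) Let $\Delta$ bound the degrees. Color $\Gamma$ with $q=\Delta^2+1$ colors so that vertices at distance one or two have different colors. Take $J=J_0/(2\Delta)$, where $J_0$ is skew-symmetric with arbitrary signs $\pm1$ on the edges. Take $R$ as in Lemma 3, with $\Pi_a$ the projection onto color $a$.

Each $U=\Pi_{a'}J_0\Pi_a$ has at most one nonzero entry, equal to $\pm1$, in each row and column. For every edge $v\sim w$, one such $U$ maps $e_v$ to $\pm e_w$.

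Choose $\tau$, independently of $r$, so that Lemma 3 applies to these finitely many polynomials with $(1+c\sqrt\tau)^4\le e^{\omega/2}$. Then $|M^{-1/4}e_v|^4\le625e^{\omega r/2}$ for all $v\in\Gamma_r$ and $M\in\mathcal M$. Lemma 2 gives
$$\mathcal E^*_{\lfloor N_r/2\rfloor}\ge N_re^{-\omega r/2}/2500,$$
which is unbounded in $r$. ∎

## 6 Reduction to a prescribed order

A block diagonal balancing transformation preserves the RLC structure at every order. It is observed in [4] that compatibility with one prescribed order suffices for PH structure preservation. For RLC systems, the analogous relaxation restores exponential decay.

We include a short proof for comparison. The subspace is that of SPRIM [8], and the storage function is the one used in [4]. Other error bounds for projections of strictly dissipative systems are given in [12, 14].

**Proposition 4.** *Let Assumption 1 hold, and let $k\ge1$. Let $\mathcal V$ be spanned by $A_d^iB_d$ and $EA_d^iB_d$ for $0\le i<k$. Orthogonal projection onto $\mathcal V$ gives an RLC system $\hat\Sigma$ with at most $k$ states in each block, and*
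$$\|\Sigma-\hat\Sigma\|_\infty\le\nu^k/\delta .$$

*Proof.* The space $\mathcal V$ is invariant under $E$, so it splits into two blocks of dimension at most $k$. Let $X_k:=\sum_{i<k}A_d^iB_dB_d^\top(A_d^i)^\top$. By (1),
$$AX_k+X_kA^\top+BB^\top=A_d^kBB^\top(A_d^k)^\top\le\nu^kI .$$
With $\sigma:=\nu^k/(2\delta)$, the matrices $P:=X_k+\sigma I$ and $Q:=EPE$ solve (2). Both equal $\sigma I$ on $\mathcal V^\perp$.

The reduced state $x_r\in\mathcal V$ obeys $\dot x_r=Ax_r+Bu+v$, with $v\in\mathcal V^\perp$. For $z_o:=x-x_r$ and $z_c:=x+x_r$, the inequalities (2) give
$$\tfrac d{dt}\,z_o^\top Qz_o\le-|y-\hat y|^2-2\sigma x^\top v,\qquad\tfrac d{dt}\,z_c^\top P^{-1}z_c\le4u^2+2\sigma^{-1}x^\top v.$$
Add $\sigma^2$ times the second inequality to the first, and integrate from rest. The $\mathcal L_2$ gain of the error is at most $2\sigma$. ∎

**Remark 2.** The standard controllability Gramian is at most $X_k+\sigma I$. Together with $Q=I/(2\delta)$, it forms a commuting pair, which is suitable for PH structure preservation [4]. This pair satisfies $\sigma_{k+1}\le\nu^{k/2}/(2\delta)$ for all $k$, and so do the Hankel singular values. The slow decay found above is thus caused by the separation of capacitor and inductor states.

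## 7 Examples

### 7.1 Ladder

The graph of the circuit in [4] is a path with the port at one end, so $r_j=j-1$. Theorem 4 gives $\sigma_j^*\le\delta^{-1}e^{-\delta(j-1)/2}$ for ladders of any length, with an explicit diagonal Gramian.

### 7.2 Square grid

Consider a square grid with equal capacitances, equal inductances, and the port at a corner. Then $r_j$ is of order $\sqrt j$.

Suppose first that all capacitors share one loss rate and all inductors share another. The orthonormalized vectors $B,JB,J^2B,\dots$ alternate between the two blocks. They transform the system into a ladder and a decoupled part, so $\sigma_j^*$ decays exponentially in $j$. In particular, the lower bound of Theorem 4 needs some separation hypothesis.

Now perturb the loss rates independently, with bounded densities and arbitrarily small tolerance. By Proposition 3 and Theorem 4, with probability at least $1-\varepsilon$,
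$$5^{-4}e^{-c_1\sqrt{j-1}}\le\sigma_j^*\le\delta^{-1}e^{-c_2\sqrt{j-1}}.$$
The constants $c_1,c_2>0$ do not depend on the size of the grid.

### 7.3 Binary tree

Take the networks of Theorem 2 with $c_0\sqrt\delta<1$. The best error bound at order $\lfloor m/2\rfloor$ tends to infinity with $m$, although $\|\Sigma\|_\infty\le1/\delta$. Counting repeated values once improves it at most to a power law in the order. In contrast, Proposition 4 certifies an error $\varepsilon<1$ with $O(\delta^{-1}\log(1/(\delta\varepsilon)))$ states, for every $m$.

## 8 Concluding remarks

For strictly dissipative one-port RLC systems, block diagonal balancing has a worst-case polynomial decay exponent of exact order $\sqrt\delta$ for small $\delta$. For bounded-degree networks with separated loss rates, the decay is governed by the growth of the graph. Optimizing the symmetric extended Gramians cannot overcome these limits, but prescribing the reduced order can.

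The constants have not been optimized, and the exponents in Theorems 3 and 4 match only up to factors depending on $\delta$, $\Delta$ and $\eta$. Circuits with singular dissipation are not covered.

## References

[1] A. C. Antoulas, D. C. Sorensen, Y. Zhou. On the decay rate of Hankel singular values and related issues. *Systems Control Lett.* 46, 2002.

[2] C. L. Beck, J. Doyle, K. Glover. Model reduction of multidimensional and uncertain systems. *IEEE Trans. Automat. Control* 41, 1996.

[3] R. Bhatia, F. Kittaneh. On the singular values of a product of operators. *SIAM J. Matrix Anal. Appl.* 11, 1990.

[4] P. Borja, J. M. A. Scherpen, K. Fujimoto. Extended balancing of continuous LTI systems: a structure-preserving approach. arXiv:2001.00651, 2020.

[5] X. Cheng, J. M. A. Scherpen, B. Besselink. Balanced truncation of networked linear passive systems. arXiv:1710.03455, 2017.

[6] J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

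[7] T. Damm. *Rational Matrix Equations in Stochastic Control*. Springer, 2004.

[8] R. W. Freund. SPRIM: structure-preserving reduced-order interconnect macromodeling. *Proc. ICCAD*, 2004.

[9] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.

[10] H. Helson, G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.* 51, 1960.

[11] D. Hinrichsen, A. J. Pritchard. An improved error estimate for reduced-order models of discrete-time systems. *IEEE Trans. Automat. Control* 35, 1990.

[12] N. Leiter, D. Zelazo. Interface-preserving $\mathcal H_\infty$ model reduction of network systems. arXiv:2611.12583, 2026.

[13] B. C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control* 26, 1981.

[14] H. K. F. Panzer. *Model Order Reduction by Krylov Subspace Methods with Global Error Bounds and Automatic Choice of Parameters*. Dissertation, TU München, 2014.

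[15] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.* 40, 2000.

[16] J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *Amer. J. Math.* 106, 1984.

[17] H. Sandberg. An extension to balanced truncation with application to structured model reduction. *IEEE Trans. Automat. Control* 55, 2010.

[18] H. Sandberg, R. M. Murray. Model reduction of interconnected linear systems. *Optimal Control Appl. Methods* 30, 2009.

[19] A. Sootla, J. Anderson. On existence of solutions to structured Lyapunov inequalities. arXiv:1603.07686, 2016.

[20] A. Sootla, Y. Zheng, A. Papachristodoulou. On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities. arXiv:1910.02469, 2019.

[21] B. Sz.-Nagy, C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[22] C. Zhou, J. Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699, 2026.
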